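# Consistency of Nonparametric Mean-CVaR Quota-share Reinsurance: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sun, Weng and Zhang proposed two data-based models, a linear program and a kernel-smoothed program, for choosing multivariate quota-share reinsurance under a mean-CVaR criterion, and proved both consistent. This paper gives a short proof of their theorem that invokes no external limit theorem. Rounding the losses to finitely many values reduces the probabilistic part to the definition of strong mixing. The intermediate value theorem handles the estimated profit constraint, and one chain of inequalities gives the limits. As in the original, the data are stationary and strongly mixing, and the profit target lies strictly between the profits under full and under no reinsurance. Beyond this, the proof needs only finite mean losses and, for the kernel model, a vanishing bandwidth and an integrable kernel with unit integral and finite first absolute moment.

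**Keywords:** Quota-share reinsurance, Mean-CVaR, Consistency, Kernel estimation, α-mixing process

## 1. Introduction

An insurer that buys quota-share cover for several lines of business must decide what fraction of each line to cede, usually with only past claims as a guide. Following the empirical approach of Tan and Weng (2014), Sun et al. (2017) choose these fractions by minimizing an estimate of the Conditional Value-at-Risk (CVaR) subject to an estimated profit constraint. Their main theorem, Proposition 6.1, assumes an interior profit target together with moment, mixing, density and kernel conditions. It states that the estimated optimal value, and the true objective at the estimated solution, converge in probability to the theoretical optimum. The proof rests on eight lemmas, which involve a maximal inequality for mixing sequences, an almost sure convexity lemma, Taylor expansions, and coordinatewise constructions linking three feasible sets.

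The shortest alternative we know of is to adapt the general theory of sample average approximation; see Shapiro et al. (2009, Theorems 5.5 and 7.48). Lelong et al. (2024) apply this theory to a CVaR-constrained insurance problem with independent data, and Dentcheva and Lin (2021) treat kernel smoothing over a fixed compact feasible set. More recently, Zhou and Yuan (2026) allow estimated linear constraints, for independent data with a smooth distribution and a unique optimizer. Estimated equality constraints need care, since they can make the sample problem infeasible (Lew et al., 2022). For the present models, the general route starts from a law of large numbers for unbounded mixing sequences. One then confines the CVaR threshold to a fixed compact set, makes the law uniform by a covering argument, verifies two convergence conditions on the feasible sets, and passes to subsequences of minimizers.

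Our proof is simpler in three respects. First, it discretizes the losses instead of the decisions. Only the frequencies of finitely many events then need to converge, and the definition of strong mixing bounds their variances directly. No ergodic theorem or moment inequality for mixing sequences is needed. Second, the resulting bound is uniform over all decisions from the outset, so the threshold is never truncated and the decision set is never covered. Third, one line segment links the two feasible sets in both directions, and one chain of inequalities replaces the set convergence and subsequence arguments. The higher moments, mixing rate, density conditions and bandwidth rates of the original theorem all become unnecessary.

The individual devices are known. Controlling a stochastic program by a distance between distributions is the method of Rachev and Römisch (2002). Bounding such a distance through a partition is classical; see Dudley (1969), and also Fournier and Guillin (2015), who note that only covariances of indicators are needed for dependent data. Moving toward a strictly feasible point is the idea of Robinson (1975), and it also appears in Lelong et al. (2024). Our kernel estimate is the Lipschitz case of the argument in Dentcheva and Lin (2021, Theorem 2). The contribution here is to combine elementary forms of these devices into a complete proof, with each one proved below.

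Sections 2 and 3 recall the theoretical and nonparametric models. Section 4 proves the theorem, and section 5 concludes. The two lemmas are proved in the Appendix.

## 2. Theoretical Mean-CVaR Reinsurance Model

We write $\|x\|=\sum_i|x_i|$, $\|x\|_\infty=\max_i|x_i|$ and $u^+=\max(u,0)$. Let $X=(X_1,\dots,X_p)'$ be a vector of nonnegative losses with finite mean $\mu$. Line $i$ has insurance loading $\beta_i$ and reinsurance loading $\theta_i$, where $0<\beta_i<\theta_i$. For a vector $c\in[0,1]^p$ of ceded fractions, put

$$
L(c,x)=\sum_{i=1}^p(1-c_i)x_i,\qquad \zeta_i(c)=(1+\theta_i)c_i-(1+\beta_i).
$$

The insurer's total risk is $L(c,X)+\zeta(c)'\mu$, and its expected profit is

$$
\Psi(c)=\sum_{i=1}^p(\beta_i-\theta_ic_i)\mu_i .
$$

Fix a confidence level $\alpha\in(0,1)$ and a profit target $P$. Define

$$
f_{c,q}(x)=q+\frac{(L(c,x)-q)^+}{1-\alpha}+\zeta(c)'x,\qquad Q_\alpha(c,q)=\mathbb E[f_{c,q}(X)].
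$$

The theoretical model is

$$
v=\min_{c\in\mathcal N_P,\ q\ge0}Q_\alpha(c,q),\qquad \mathcal N_P=\{c\in[0,1]^p:\Psi(c)=P\}. \tag{2.1}
$$

By the representation of Rockafellar and Uryasev (2002), $\min_{q\ge0}Q_\alpha(c,q)$ is the CVaR of the total risk, so $v$ is the least CVaR attainable at profit $P$. This interpretation plays no part in the proof.

## 3. Nonparametric Mean-CVaR Reinsurance Models

Let $\mathbf X_1,\dots,\mathbf X_T$ be observations of $X$, with sample mean $\bar X$. Both models use the feasible set

$$
\hat{\mathcal N}_P=\{c\in[0,1]^p:\hat\Psi(c)=P\},\qquad \hat\Psi(c)=\sum_{i=1}^p(\beta_i-\theta_ic_i)\bar X_i .
$$

### 3.1. Linear Programming Model

The first model minimizes

$$
\tilde Q_\alpha(c,q)=\frac1T\sum_{t=1}^Tf_{c,q}(\mathbf X_t) \tag{3.1}
$$

over $\hat{\mathcal N}_P\times[0,\infty)$. We denote any minimizer by $(\tilde c_T,\tilde q_T)$.

### 3.2. Kernel-based Model

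Given a kernel $K$ and a bandwidth $h>0$, the second model minimizes

$$
\hat Q_\alpha(c,q)=q+\frac1{(1-\alpha)T}\sum_{t=1}^T\int_{\mathbb R}\big(L(c,\mathbf X_t)-q-hu\big)^+K(u)\,du+\zeta(c)'\bar X \tag{3.2}
$$

over the same set. We denote any minimizer by $(\hat c_T,\hat q_T)$. This is model (4.20) of Sun et al. (2017), because for real $y$,

$$
\int_{\mathbb R}(y-hu)^+K(u)\,du=y\int_{-\infty}^{y/h}K(u)\,du-h\int_{-\infty}^{y/h}uK(u)\,du .
$$

## 4. Convergence Properties of Nonparametric Models

### 4.1. Assumptions and Preliminaries

**Definition 4.1.** Let $\alpha(k)$ be the supremum of $|\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)|$ over all $j\ge1$, $E\in\sigma(\mathbf X_t:t\le j)$ and $F\in\sigma(\mathbf X_t:t\ge j+k)$. We call $\{\mathbf X_t\}$ *α-mixing*, or strongly mixing, when $\alpha(k)\to0$.

**Assumption 4.1. (Process and Profit Target)**

(A1) The process $\{\mathbf X_t,\ t\ge1\}$ is strictly stationary and α-mixing, each $\mathbf X_t$ has the distribution of $X$, and $\mathbb E\|X\|<\infty$.

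(A2) $\Delta:=\min\{P-\Psi(\mathbf 1),\ \Psi(\mathbf 0)-P\}>0$, where $\mathbf 0=(0,\dots,0)'$ and $\mathbf 1=(1,\dots,1)'$.

**Assumption 4.2. (Kernel and Bandwidth)**

(A3) The kernel is integrable, $\int K(u)\,du=1$ and $\kappa:=\int|uK(u)|\,du<\infty$. The bandwidth satisfies $h\to0$ as $T\to\infty$.

The hypotheses of Sun et al. (2017) imply these assumptions. Their (C1) contains (A1), and (A2) is the standing assumption $\Delta_1,\Delta_2>0$ of their Remark 5.1. Their (C4)–(C6) include $\int K=1$, $Th^4\to0$ and $|K(u)|\le C(1+|u|)^{-1-\omega}$ with $\omega>2$, which give (A3). The kernel may take negative values.

Put $A=(1-\alpha)^{-1}+1+\max_i\theta_i$. Since $u\mapsto u^+$ is 1-Lipschitz, $|\zeta_i(c)|\le1+\theta_i$ and $\mathbb E\|X\|=\|\mu\|$, we have, for $b,c\in[0,1]^p$ and $q\ge0$,

$$
|f_{c,q}(x)-f_{c,q}(y)|\le A\|x-y\|, \tag{4.1}
$$

$$
|Q_\alpha(b,q)-Q_\alpha(c,q)|\le A\|\mu\|\,\|b-c\|_\infty . \tag{4.2}
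$$

### 4.2. Convergence Results

We measure the sampling error by

$$
D_T=\sup_f\Big|\frac1T\sum_{t=1}^Tf(\mathbf X_t)-\mathbb E[f(X)]\Big|,
$$

where $f$ ranges over the functions on $[0,\infty)^p$ with $|f(x)-f(y)|\le\|x-y\|$. This is the Kantorovich distance between the empirical and true distributions. It is a Lipschitz function of the sample, and hence a random variable.

**Lemma 4.1.** *Under (A1), $\mathbb E[D_T]\to0$ as $T\to\infty$.*

**Proof.** We round the losses to finitely many values; see the Appendix. □

The second lemma is deterministic and compares the two feasible sets.

**Lemma 4.2.** *Assume (A2), and suppose that $|\hat\Psi-\Psi|\le\delta$ on $[0,1]^p$, where $0\le\delta\le\Delta/2$. Then $\mathcal N_P$ and $\hat{\mathcal N}_P$ are nonempty, and every point of either set is within $\|\cdot\|_\infty$-distance $2\delta/\Delta$ of a point of the other.*

**Proof.** We apply the intermediate value theorem along a segment; see the Appendix. □

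The next result contains Proposition 6.1 of Sun et al. (2017), that is, their limits (6.1) and (6.2).

**Proposition 4.1.** *Assume (A1) and (A2). Then (2.1) has a solution $(c^*,q^*)$, and the following hold as $T\to\infty$.*

*(a) The linear programming model has a solution with probability tending to one, and for any measurable choice of solutions,*

$$
Q_\alpha(\tilde c_T,\tilde q_T)\xrightarrow{p}Q_\alpha(c^*,q^*),\qquad \tilde Q_\alpha(\tilde c_T,\tilde q_T)\xrightarrow{p}Q_\alpha(c^*,q^*).
$$

*(b) If (A3) also holds, the same is true of the kernel-based model:*

$$
Q_\alpha(\hat c_T,\hat q_T)\xrightarrow{p}Q_\alpha(c^*,q^*),\qquad \hat Q_\alpha(\hat c_T,\hat q_T)\xrightarrow{p}Q_\alpha(c^*,q^*).
$$

*The estimators may be defined arbitrarily on the event that no solution exists.*

**Proof.** We prove (b). Part (a) is the same argument with $\tilde Q_\alpha$ in place of $\hat Q_\alpha$ and the term containing $h$ deleted.

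By (4.1), $|\tilde Q_\alpha-Q_\alpha|\le AD_T$. Likewise $|\hat\Psi-\Psi|\le AD_T$, because $|\beta_i-\theta_ic_i|\le A$. Since $\int K=1$ and $|(y-hu)^+-y^+|\le h|u|$, comparing (3.1) with (3.2) gives $|\hat Q_\alpha-\tilde Q_\alpha|\le\kappa h/(1-\alpha)$. Hence, for all $c\in[0,1]^p$ and $q\ge0$,

$$
|\hat Q_\alpha(c,q)-Q_\alpha(c,q)|\le\delta_T,\qquad|\hat\Psi(c)-\Psi(c)|\le\delta_T,\qquad\text{where }\ \delta_T=AD_T+\frac{\kappa h}{1-\alpha}. \tag{4.3}
$$

Lemma 4.1 and Markov's inequality give $\delta_T\xrightarrow{p}0$. We may therefore work on the event $\{\delta_T\le\Delta/2\}$, where Lemma 4.2 applies.

Both feasible sets are then nonempty and compact. The objectives $Q_\alpha$ and $\hat Q_\alpha$ are continuous and at least $q-A\|\mu\|-\delta_T$, so both minima are attained.

By Lemma 4.2, choose $a\in\mathcal N_P$ within $2\delta_T/\Delta$ of $\hat c_T$, and $b\in\hat{\mathcal N}_P$ within $2\delta_T/\Delta$ of $c^*$. With $\rho_T=2A\|\mu\|\delta_T/\Delta$,

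$$
\begin{aligned}
v-\rho_T&\le Q_\alpha(a,\hat q_T)-\rho_T&&\text{since }a\in\mathcal N_P\\
&\le Q_\alpha(\hat c_T,\hat q_T)&&\text{by (4.2)}\\
&\le\hat Q_\alpha(\hat c_T,\hat q_T)+\delta_T&&\text{by (4.3)}\\
&\le\hat Q_\alpha(b,q^*)+\delta_T&&\text{since }b\in\hat{\mathcal N}_P\\
&\le v+\rho_T+2\delta_T&&\text{by (4.3) and (4.2).}
\end{aligned}
$$

Thus $Q_\alpha(\hat c_T,\hat q_T)$ and $\hat Q_\alpha(\hat c_T,\hat q_T)$ both lie within $\rho_T+2\delta_T$ of $v=Q_\alpha(c^*,q^*)$, and this bound tends to zero in probability. □

**Remark 4.1.** The bound $\rho_T+2\delta_T$ holds for every sample with $\delta_T\le\Delta/2$. Part (b) therefore remains true for a data-dependent bandwidth with $h\xrightarrow{p}0$.

**Remark 4.2.** Condition (A2) cannot be replaced by $\mathcal N_P\ne\emptyset$. Take $p=1$, independent exponential losses with mean one, and $P=\beta_1$. Then $\mathcal N_P=\{0\}$, but $\hat{\mathcal N}_P$ is empty whenever $\bar X<1$. By the central limit theorem, the probability of this event tends to $1/2$.

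## 5. Concluding Remarks

For stationary α-mixing losses with finite means and an interior profit target, the linear programming model is consistent, and so is the kernel-based model under (A3). The proof uses two features of the models: the integrands are Lipschitz, and the profit is an affine function that takes values on both sides of the target. It does not use convexity of the objective or uniqueness of the solution. Sun et al. (2017) also state almost sure rates in their auxiliary Lemmas 6.1 and 6.2. The consistency theorem does not require those rates, and we do not derive them.

## Appendix: Proofs of Lemmas 4.1 and 4.2

**Proof of Lemma 4.1.** Fix $\varepsilon>0$. For an integer $n\ge1$, define the rounding map $\phi$ by $\phi_i(x)=\min\{\lfloor nx_i\rfloor/n,\ n\}$. Its range $R$ is finite. Since $0\le x_i-\phi_i(x)\le1/n+(x_i-n)^+$, we can fix $n$ so large that $\mathbb E\|X-\phi(X)\|\le\varepsilon$. For $y\in R$, let $\pi_y=\mathbb P(\phi(X)=y)$, and let $\hat\pi_y$ be the fraction of indices $t\le T$ with $\phi(\mathbf X_t)=y$.

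In the definition of $D_T$ we may assume $f(0)=0$, so that $|f(y)|\le\|y\|$. Replacing $\mathbf X_t$ by $\phi(\mathbf X_t)$ and $X$ by $\phi(X)$, the triangle inequality gives

$$
D_T\le\frac1T\sum_{t=1}^T\|\mathbf X_t-\phi(\mathbf X_t)\|+\varepsilon+\sum_{y\in R}\|y\|\,|\hat\pi_y-\pi_y|.
$$

The first term has mean at most $\varepsilon$. By Definition 4.1, the indicators of $\{\phi(\mathbf X_t)=y\}$ and $\{\phi(\mathbf X_{t+k})=y\}$ have covariance at most $\alpha(k)$. Since $\mathbb E[\hat\pi_y]=\pi_y$ and $\alpha(k)\to0$,

$$
\big(\mathbb E|\hat\pi_y-\pi_y|\big)^2\le\operatorname{Var}(\hat\pi_y)\le\frac1T\Big(1+2\sum_{k=1}^T\alpha(k)\Big)\to0 .
$$

As $R$ is finite, $\limsup_T\mathbb E[D_T]\le2\varepsilon$, and $\varepsilon$ was arbitrary. □

**Proof of Lemma 4.2.** Since $\Psi(\mathbf 1)<P<\Psi(\mathbf 0)$, the set $\mathcal N_P$ is nonempty. Let $c$ belong to either feasible set, so that $|\Psi(c)-P|\le\delta$. Put $\lambda=2\delta/\Delta\in[0,1]$ and consider the segment

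$$
c(s)=(1-\lambda)c+\lambda s\mathbf 1,\qquad0\le s\le1 .
$$

It lies in $[0,1]^p$, and $\|c(s)-c\|_\infty\le\lambda$. Because $\Psi$ is affine,

$$
\Psi(c(0))-P\ge-\delta+\lambda\Delta=\delta,\qquad\Psi(c(1))-P\le\delta-\lambda\Delta=-\delta .
$$

Thus each of $\Psi$ and $\hat\Psi$ is at least $P$ at $c(0)$ and at most $P$ at $c(1)$. By the intermediate value theorem, the segment meets both $\mathcal N_P$ and $\hat{\mathcal N}_P$. □
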